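# REGULARIZATION AND HIDDEN CONVEXITY IN ILL-POSED SEMIALGEBRAIC BILEVEL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bilevel program whose follower has several optimal reactions is commonly treated by perturbing the lower-level objective until the reaction is unique. We determine when this can work. The lower-level data are continuous and semialgebraic, the feasible sets are compact, the upper-level feasible set has no isolated points, and the lower-level constraints satisfy a mild regularity condition. We show that well-posed perturbations can reproduce the original optimistic problem for every leader if and only if the lower-level solution map is a continuous image of the solution map of a convex problem. The convex problem can then be taken to be a separable least-squares problem over a cube. When the condition fails, regularization solves at best one of finitely many hidden convex programs. The proof rests on a converse of Cellina's approximation theorem for semialgebraic set-valued maps with compact graph. With one upper-level variable, the condition means that the solution sets are connected. With two, it is undecidable. The equivalence fails for general $C^\infty$ data.

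## 1. Introduction

In a Stackelberg game, a leader announces $x\in X\subseteq\mathbb R^n$ and a follower answers with a point of

$$S(x):=\arg\min_y\{f(x,y):\ y\in K(x)\}\subseteq\mathbb R^m. \tag{1.1}$$

The game is *well-posed* if $S(x)=\{y(x)\}$ for every $x$. A leader with cost $F$ then faces the problem

$$(\mathrm P_i)\qquad \min_{x\in X}F(x,y(x)).$$

In the ill-posed case, the classical substitutes are the original optimistic problem and the pessimistic problem,

$$(\mathrm P_o)\quad \min_{x\in X}\varphi_o(x):=\min_{y\in S(x)}F(x,y),\qquad\quad (\mathrm P_p)\quad \min_{x\in X}\varphi_p(x):=\max_{y\in S(x)}F(x,y).$$

Both are encoded in the map $\mathcal F(x):=F(x,S(x))$, which is the objective of Zemkoho's set-valued model $(\mathrm P_s)$ [21].

Since most algorithms are built for $(\mathrm P_i)$, one often adds a small term $\alpha\pi(x,y)$ to $f$, with $\pi=F$ [8] or $\pi=\|y\|^2$. The resulting problems can converge to the wrong answer [15], and this is the reason given in [21] for working with $\mathcal F$ directly. A failure of one formula, however, does not show that no perturbation would succeed. The aim of this paper is to decide which ill-posed programs are within reach of well-posed ones. Doing so also describes the structure of $\mathcal F$ for convex followers, a subject proposed in [21, Section 5].

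We admit all uniformly small perturbations. A *regularization* is a sequence of continuous functions $\pi_k\to0$, uniformly on $\operatorname{gph}K$, such that $f(x,\cdot)+\pi_k(x,\cdot)$ has exactly one minimizer $y_k(x)$ over $K(x)$ for every $x\in X$ and every $k$. We write $\varphi_k(x):=F(x,y_k(x))$.

For motivation, start with the follower of Lucchetti et al. [13],

$$D(x):=\arg\min_q\{-xq:\ q\in[0,1]\},\qquad x\in[-1,1],$$

and consider two nonconvex variants in which $K$ is the unit circle.

(a) Let $X=[-1,1]$ and $f(x,y)=-xy_1$. Then $S(x)=\Phi(D(x))$ with $\Phi(q)=(-\cos3\pi q,\sin3\pi q)$. This follower is a convex one in disguise. Composing $\Phi$ with steep ramps gives continuous reactions whose graphs converge to $\operatorname{gph}S$.

(b) Let $X$ be the unit disc and $f(x,y)=-\langle x,y\rangle$. The sets $S(x)$ are again points or the whole circle. Yet no regularization exists, because $y_k$ would map the disc continuously into the circle with degree one on the boundary.

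To express the difference, we say that $G:X\rightrightarrows\mathbb R^l$ has a *convex model* if

$$G(x)=\Phi(x,D(x))\quad\text{for all }x\in X, \tag{1.2}$$

where $\Phi:X\times\mathbb R^N\to\mathbb R^l$ is continuous and $D:X\rightrightarrows\mathbb R^N$ has a compact graph and nonempty convex values. We speak of a *least-squares model* if

$$D(x)=\arg\min_q\Big\{\sum_{i=1}^N\big(a_i(x)q_i-b_i(x)\big)^2:\ q\in[0,1]^N\Big\} \tag{1.3}$$

and $\Phi$, $a_i$, $b_i$ are continuous and semialgebraic. If $S$ has such a model, then the program with follower (1.3) and cost $F(x,\Phi(x,q))$ has the same map $\mathcal F$ as the given one, whatever $F$ is. The local and global solutions of $(\mathrm P_o)$, $(\mathrm P_p)$ and $(\mathrm P_s)$ are therefore unchanged.

Under the assumptions stated in the abstract, and made precise in (H) below, we prove that the mechanism of example (a) is the only one. Regularization recovers $(\mathrm P_o)$ for all continuous $F$ exactly when $S$ has a least-squares model (Theorem 3.2). For any follower satisfying (H), we also identify the best value that regularization can reach (Theorem 3.3).

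One direction is classical. Closed, bounded, convex-valued maps can be approximated in graph by continuous functions. This is Cellina's theorem [5], which goes back to von Neumann; see Beer [1] for two-sided approximation. The theorem was extended to suitable contractible values in [14, 9], and approximable maps were studied as a class in [2]. Maps of the form (1.2) are among Lassonde's Kakutani factorizable maps [12]. These works pass from the geometry of the values to approximability, and we are not aware of a converse such as Theorem 2.1. Within bilevel optimization, the closest work is that of Bolte et al. [4], who study which scalar functions occur as value functions of polynomial programs with convex or nonconvex followers. Here a single model has to serve all leaders, including vector-valued ones, and this brings in the topology seen in (b).

Section 2 proves the converse of Cellina's theorem. Section 3 applies it to optimistic bilevel programs and Section 4 to multiobjective ones. Section 5 contains examples marking the limits of the results.

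## 2. Convex models of set-valued maps

We call $G:X\rightrightarrows\mathbb R^l$ *approximable* if there are continuous maps $g_k:X\to\mathbb R^l$ with

$$\max_{x\in X}\operatorname{dist}\big((x,g_k(x)),\operatorname{gph}G\big)\to0. \tag{2.1}$$

**Theorem 2.1.** *Let $X$ be a nonempty compact semialgebraic set, and let $G:X\rightrightarrows\mathbb R^l$ have nonempty values and a compact semialgebraic graph. The following are equivalent:*

(a) *$G$ is approximable and has connected values.*

(b) *$G$ has a convex model.*

(c) *$G$ has a least-squares model.*

The substance is (a)$\Rightarrow$(c). We first show that a semialgebraic family of contractible sets can be made convex. We then build such a family from one sufficiently good approximation.

### 2.1. Tools

In Subsections 2.1–2.4, sets and maps are semialgebraic unless stated otherwise. A *cube* is a set $[0,1]^N$ with $N\ge0$. Given $p:Y\to X$, we write $Y_A:=p^{-1}(A)$ and $Y_x:=p^{-1}(x)$. A family of maps is *equicontinuous* if its members have a common modulus of continuity. We use the following standard facts.

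**(T1)** Compact sets can be triangulated compatibly with finitely many subsets, and are retracts of neighborhoods. Surjections have sections, possibly discontinuous. Every bounded set $B$ has an *ordered partition* refining any given finite partition, that is, a partition into connected sets $C_1,\dots,C_r$ with each $C_1\cup\dots\cup C_j$ closed in $B$. Any map is continuous on the pieces of some finite partition [3]. So is any bounded map with nonempty compact values, in the Hausdorff metric [6].

**(T2)** (Hardt's theorem [3, Section 9.3].) If $p:Y\to X$ is continuous, then $X$ has a finite partition over each piece $C$ of which $Y_C$ is homeomorphic to a product $C\times M$, with $p$ corresponding to the projection. The homeomorphisms can be chosen to respect a given subset of $Y$.

**(T3)** For a closed subset of any set, the Tietze extension theorem and the homotopy extension theorem hold with semialgebraic maps [7].

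**(T4)** If $\rho\ge0$ is continuous on a compact set, then the inclusion $\{\rho=0\}\subseteq\{\rho\le\delta\}$ is a homotopy equivalence for all small $\delta>0$. This follows by triangulating $\rho$ [18].

**(T5)** If an inclusion $M\subseteq M'$ of compact sets is a homotopy equivalence, then there is a semialgebraic strong deformation retraction of $M'$ onto $M$, by triangulation and relative simplicial approximation. In particular, a contractible compact set is a retract of its ambient space.

**(T6)** A continuous surjection of compact sets with contractible fibers is a homotopy equivalence [19]. Hence a composition of two such surjections again has contractible fibers.

### 2.2. Equicontinuous families

The first lemma says that an equicontinuous family depends uniformly continuously on finitely many continuous parameters.

**Lemma 2.2.** *Let $B$ be bounded, let $Q$ be a cube, and let $D:B\rightrightarrows Q$ have nonempty convex values and a graph closed in $B\times Q$. Let $\xi:\operatorname{gph}D\to\mathbb R^k$ be bounded and continuous, with $\{\xi(b,\cdot)\}_{b\in B}$ equicontinuous. Then there are a cube $Q'$ and continuous maps $\beta:B\to Q'$ and $\Psi:Q'\times Q\to\mathbb R^k$ such that*

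$$\xi(b,q)=\Psi(\beta(b),q)\quad\text{on }\operatorname{gph}D. \tag{2.2}$$

*Proof.* Treating the components separately, we may assume $k=1$. For $q\in Q$, let $\xi_b(q)$ be the value of $\xi(b,\cdot)$ at the point of $D(b)$ nearest to $q$. Projections onto convex sets are nonexpansive. By the Arzelà–Ascoli theorem, the functions $\xi_b$ therefore form a relatively compact subset of $C(Q)$.

We first find parameters piece by piece. The graph of $(b,q)\mapsto\xi_b(q)$ is described by the signs of finitely many polynomials in $(b,q,z)$. For fixed $b$, let $P_b$ be the product of those that do not vanish identically in $(q,z)$, scaled so that its coefficient vector has norm one. Since the graph of $\xi_b$ has empty interior, $P_b(q,\xi_b(q))=0$ on $Q$. Put $\gamma(b):=(b,P_b)$. By (T1), partition $B$ into sets $C$ on which $D$ and $\gamma$ are continuous, and such that $\gamma(C)$ is an open simplex in a triangulation of a compact set. Then $b\mapsto\xi_b$ is continuous on $C$.

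Fix $(\bar b,\bar P)$ in the closure of $\gamma(C)$, and let $\Sigma\subseteq C(Q)$ be the set of cluster points of $\xi_b$ as $\gamma(b)\to(\bar b,\bar P)$ with $b\in C$. The point $(\bar b,\bar P)$ has arbitrarily small neighborhoods that meet $\gamma(C)$ in connected sets. Thus $\Sigma$ is a decreasing intersection of nonempty compact connected sets, so it is nonempty and connected. Each $\zeta\in\Sigma$ satisfies $\bar P(q,\zeta(q))=0$. Since $\bar P\ne0$, the polynomial $\bar P(q,\cdot)$ has finitely many roots for a dense set of points $q$. Evaluation at such a point is constant on $\Sigma$, so $\Sigma$ is a singleton. The map $\gamma(b)\mapsto\xi_b$ therefore extends continuously to the closure of $\gamma(C)$, and is uniformly continuous. This property passes to subsets, so we may take the partition to be an ordered one, $C_1,\dots,C_r$.

Next we glue the pieces. Put $B_j:=C_1\cup\dots\cup C_j$. Suppose that $\beta$ is continuous on $B$ and that (2.2) holds over $B_{j-1}$; for $j=1$, take $\beta$ and $\Psi$ constant. Define

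$$\delta(b):=\max_{q\in D(b)}|\xi(b,q)-\Psi(\beta(b),q)|.$$

This function is bounded and upper semicontinuous, vanishes on $B_{j-1}$, and is continuous on $C_j$. Hence $\delta$ and $\delta\gamma$ are continuous on $B_j$. Put $\beta':=(\beta,\delta,\delta\gamma)$ on $B_j$.

Consider sequences $(b_\nu,q_\nu)$ and $(b'_\nu,q'_\nu)$ in $\operatorname{gph}D$ over $B_j$ such that $(\beta'(b_\nu),q_\nu)$ and $(\beta'(b'_\nu),q'_\nu)$ have the same limit. We claim that

$$\xi(b_\nu,q_\nu)-\xi(b'_\nu,q'_\nu)\to0.$$

If $\delta(b_\nu)\to0$, this follows from the continuity of $\Psi$. Otherwise both sequences eventually lie over $C_j$, and $\gamma(b_\nu)-\gamma(b'_\nu)\to0$. Then $\xi_{b_\nu}-\xi_{b'_\nu}\to0$ uniformly, and equicontinuity gives the claim.

Thus, over $B_j$, the map $\xi$ is a uniformly continuous function of $(\beta'(b),q)$. Rescale $\beta'$ into a cube $Q''$ and extend it to $B$ by (T3). Extend the uniformly continuous function to the closure of its domain, and then to $Q''\times Q$. This gives (2.2) over $B_j$ and completes the induction. $\square$

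The next lemma is a $C^0$ relative of the Yomdin–Gromov parametrization [20, 10], from which the idea of treating one variable at a time is taken. For our purpose it is essential that it gives one homeomorphism, continuous in the parameter, without subdividing $B$.

**Lemma 2.3.** *Let $B$ be bounded, let $Q=[0,1]^d$, and let $\xi:B\times Q\to\mathbb R^k$ be bounded and continuous. There is a homeomorphism $(b,u)\mapsto(b,\theta_b(u))$ of $B\times Q$ such that each $\theta_b$ maps every face of $Q$ onto itself and $\{\xi(b,\theta_b(\cdot))\}_{b\in B}$ is equicontinuous.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Write $u=(u',t)$ and $c=(b,u')$. By cell decomposition, there is a number $J$ such that each $\xi_i(c,\cdot)$ has at most $J$ intervals of monotonicity. Its variation on $[0,t]$ is therefore

$$V_i(c,t)=\max_{0=t_0\le\dots\le t_J=t}\ \sum_{j=1}^J|\xi_i(c,t_j)-\xi_i(c,t_{j-1})|.$$

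The function $V:=t+\sum_iV_i$ is semialgebraic, continuous, bounded by some $L$, and strictly increasing in $t$. Let $\eta(c,\cdot)$ be the inverse of $V(c,\cdot)/V(c,1)$. Then $\eta$ is continuous, and $\xi(c,\eta(c,\cdot))$ is $L$-Lipschitz. Lemma 2.2 with $D\equiv[0,1]$ gives $\xi(c,\eta(c,s))=\Psi(\beta(c),s)$.

Apply the induction hypothesis to $\beta$ to obtain $\theta'_b$, and put

$$\theta_b(u',s):=\big(\theta'_b(u'),\ \eta(b,\theta'_b(u'),s)\big).$$

This defines a face-preserving homeomorphism. The maps $\xi(b,\theta_b(u',s))=\Psi(\beta(b,\theta'_b(u')),s)$ are equicontinuous in $(u',s)$, since $\Psi$ is uniformly continuous. $\square$

### 2.3. From contractible fibers to convex ones

**Proposition 2.4.** *Let $p:Y\to X$ be a continuous surjection of compact sets with contractible fibers, and let $h:Y\to\mathbb R^l$ be continuous. Then $x\mapsto h(Y_x)$ has a least-squares model.*

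*Proof.* Call $D:U\rightrightarrows[0,1]^N$ a *box map* if it is a product of $N$ factors of the following kind: the $i$th factor equals $[0,1]$ on a closed subset $Z_i$ of $U$, and equals $\{\iota_i(x)\}$ elsewhere, with $\iota_i$ continuous on $U\setminus Z_i$. A box map has convex values, and its graph is closed in $U\times[0,1]^N$. A box map on $X$ has the form (1.3), with $a_i:=\min\{1,\operatorname{dist}(\cdot,Z_i)\}$ and with $b_i:=a_i\iota_i$ extended by zero.

It suffices to find a box map $D$ on $X$ and a continuous map $\psi:\operatorname{gph}D\to Y$ with $\psi(x,D(x))=Y_x$. We can then take for $\Phi$ an extension of $h\circ\psi$.

Choose an ordered partition $C_1,\dots,C_r$ of $X$ over whose pieces $p$ is trivial. The set $U_j:=C_j\cup\dots\cup C_r$ is open in $X$, and $C_j$ is closed in $U_j$. Triangulate the fiber over $C_j$, and divide each vector of barycentric coordinates by its largest entry. This realizes the fiber as a union $M_j$ of faces of a cube $Q_j$. By (T5), there is a retraction $R_j$ of the ambient space onto $M_j$.

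*Step 1.* For $j=1,\dots,r$, we construct trivializations $\tau_j:C_j\times M_j\to Y_{C_j}$ and continuous maps $\lambda_j:Y_{U_j}\to M_j$ such that

$$\lambda_j(\tau_j(x,u))=u,\qquad \{\lambda_i(\tau_j(x,\cdot))\}_{x\in C_j}\text{ is equicontinuous for all }i<j. \tag{2.3}$$

Given $\lambda_1,\dots,\lambda_{j-1}$, take any trivialization $\tau$ over $C_j$. Extend $(\lambda_i\circ\tau)_{i<j}$ to a bounded continuous map on $C_j\times Q_j$, and apply Lemma 2.3. Each $\theta_x$ preserves faces, so it maps $M_j$ onto itself. We may therefore put $\tau_j(x,u):=\tau(x,\theta_x(u))$. To obtain $\lambda_j$, extend the second component of $\tau_j^{-1}$ to $Y_{U_j}$ and compose it with $R_j$.

*Step 2.* For $j=r+1,r,\dots,1$, we construct a box map $D_j$ on $U_j$ and a continuous map $\psi_j:\operatorname{gph}D_j\to Y$ such that

$$\psi_j(x,D_j(x))=Y_x,\qquad \{\lambda_i(\psi_j(x,\cdot))\}_{x\in U_j}\text{ is equicontinuous for all }i<j. \tag{2.4}$$

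There is nothing to do for $U_{r+1}=\emptyset$. Suppose that $D_{j+1}:U_{j+1}\rightrightarrows Q$ and $\psi_{j+1}$ are given. Lemma 2.2 yields $\beta:U_{j+1}\to Q'$ and $\Psi$ with

$$\lambda_j(\psi_{j+1}(x,q))=\Psi(\beta(x),q).$$

On the cube $\widehat Q:=Q'\times Q\times Q_j\times[0,1]$, with points $\hat q=(q',q,u,t)$, define

$$\mu(\hat q):=R_j\big((1-t)\Psi(q',q)+tu\big).$$

This is a continuous surjection onto $M_j$. Now put

$$\begin{aligned}
D_j(x)&:=\{\beta(x)\}\times D_{j+1}(x)\times\{0\}\times\{0\},&\psi_j(x,\hat q)&:=\psi_{j+1}(x,q)&&\text{for }x\in U_{j+1},\\
D_j(x)&:=\widehat Q,&\psi_j(x,\hat q)&:=\tau_j(x,\mu(\hat q))&&\text{for }x\in C_j.
\end{aligned}$$

Then $D_j$ is a box map. Property (2.4) holds over $U_{j+1}$ by induction, and over $C_j$ by (2.3) and the properties of $\mu$.

It remains to check that $\psi_j$ is continuous at a point $(x,\hat q)$ with $x\in C_j$. By construction, $\lambda_j\circ\psi_j=\mu$ on all of $\operatorname{gph}D_j$. Along a sequence converging to $(x,\hat q)$, every cluster point $y$ of the values of $\psi_j$ thus satisfies $p(y)=x$ and $\lambda_j(y)=\mu(\hat q)$. By (2.3), $y=\tau_j(x,\mu(\hat q))$. Since $Y$ is compact, this proves continuity. Finally, take $D:=D_1$ and $\psi:=\psi_1$. $\square$

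### 2.4. From approximations to contractible fibers

Let $G$ be as in Theorem 2.1. Put $\Gamma:=\operatorname{gph}G$, with projection $\operatorname{pr}:\Gamma\to X$. By (T1) and (T2), we may identify $X$ with a simplicial complex over whose open simplices $\operatorname{pr}$ is trivial. Let $\mathcal V$ be its vertex set. We write points of $X$ in barycentric coordinates $x=(x_v)_{v\in\mathcal V}$, and define

$$\mathcal N(x):=\{z\in X:\ z_v\ge x_v/2\text{ for all }v\in\mathcal V\}.$$

**Lemma 2.5.** *For every $x\in X$, the inclusion $\Gamma_x\subseteq\Gamma_{\mathcal N(x)}$ is a homotopy equivalence.*

*Proof.* Let $\sigma$ be the support of $x$, and put $s(z):=\min_{v\in\sigma}z_v/x_v\in[0,1]$. Then $\{s=1\}=\{x\}$ and $\{s\ge1/2\}=\mathcal N(x)$. By (T4), there is $t\in(1/2,1)$ such that $\Gamma_x\subseteq\Gamma_{\{s\ge t\}}$ is a homotopy equivalence.

Let $L$ be the subcomplex of simplices $\omega$ such that $\omega\cup\sigma$ is a simplex and $\sigma\not\subseteq\omega$. The map $(w,s)\mapsto sx+(1-s)w$ identifies $L\times[1/2,t]$ with $\{1/2\le s\le t\}$. It sends the product of an open simplex of $L$ with $[1/2,t]$ into a single open simplex of $X$.

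Call a compact set $A\subseteq L$ *good* if $\Gamma_{A\times\{t\}}\subseteq\Gamma_{A\times[1/2,t]}$ is a homotopy equivalence. Compact subsets of an open simplex are good, by triviality. If $A$, $A'$ and $A\cap A'$ are good, so is $A\cup A'$, by the gluing theorem for homotopy equivalences of polyhedra.

Build $L$ from the empty complex one simplex at a time. Suppose that $L'$ is good and that $L''$ is obtained from it by adding an open simplex. Let $\rho\ge0$ be continuous on $L''$ with zero set $L'$. Applying (T4) on $\Gamma_{L''\times\{t\}}$ and on $\Gamma_{L''\times[1/2,t]}$ shows that $\{\rho\le\delta\}$ is good for small $\delta>0$. The sets $\{\rho\ge\delta\}$ and $\{\rho=\delta\}$ lie in the new open simplex, so they are good too. Hence $L''$ is good.

It follows that $L$ is good. By (T5), $\Gamma_{\mathcal N(x)}$ deformation retracts onto $\Gamma_{\{s\ge t\}}$, which proves the lemma. $\square$

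**Proposition 2.6.** *If $G$ is approximable, then there are a compact set $Y$, a continuous surjection $p:Y\to X$ with contractible fibers, and a continuous map $h:Y\to\Gamma$ with $\operatorname{pr}\circ h=p$. If $G$ also has connected values, then $h$ can be chosen surjective.*

*Proof. Step 1: using one approximation.* Put $\varepsilon:=1/(2|\mathcal V|)$. In the original coordinates, take $g_k$ from (2.1) with $k$ large, approximate it by a polynomial map, and retract the graph onto $\Gamma$. This gives a continuous semialgebraic map $g:X\to\Gamma$ with $\|\operatorname{pr}g(z)-z\|_\infty\le\varepsilon$ in barycentric coordinates. Define $\kappa:X\to X$ by

$$\kappa(z)_v:=\frac{(z_v-\varepsilon)_+}{\sum_w(z_w-\varepsilon)_+}.$$

The denominator is at least $1/2$. Hence $(\operatorname{pr}g(z))_v\ge(z_v-\varepsilon)_+\ge\kappa(z)_v/2$, that is, $\operatorname{pr}g(z)\in\mathcal N(\kappa(z))$.

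The fibers of $\kappa$ are nonempty and contractible. Indeed, if $x$ has support $\sigma$, then $\kappa(z)=x$ exactly when $z_v\le\varepsilon$ for $v\notin\sigma$ and $z_v=\varepsilon+cx_v$ for $v\in\sigma$, where

$$c=1-|\sigma|\varepsilon-\sum_{v\notin\sigma}z_v\ge1/2.$$

Shrinking the coordinates outside $\sigma$ to zero contracts this set within itself.

Consider the following compact sets, which we project to the variable $z$:

$$\Gamma^+:=\{(z,e)\in X\times\Gamma:\operatorname{pr}e\in\mathcal N(\kappa(z))\},\qquad \Gamma^-:=\{(z,e)\in X\times\Gamma:\operatorname{pr}e=\kappa(z)\}.$$

The graph of $g$ lies in $\Gamma^+$. By Lemma 2.5, each inclusion $\Gamma^-_z\subseteq\Gamma^+_z$ is a homotopy equivalence.

*Step 2: moving $g$ into $\Gamma^-$.* Take an ordered partition $C_1,\dots,C_r$ of $X$ over whose pieces the pair $(\Gamma^+,\Gamma^-)$ is trivial, and put $U_j:=C_j\cup\dots\cup C_r$. By descending induction, we construct a bounded set $Y^j$, a proper continuous surjection $p_j:Y^j\to U_j$ with contractible fibers, and a continuous map $H_j:Y^j\times[0,1]\to\Gamma$ such that, with $z=p_j(y)$,

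$$H_j(y,0)=g(z),\qquad(z,H_j(y,t))\in\Gamma^+,\qquad(z,H_j(y,1))\in\Gamma^-. \tag{2.5}$$

Start with $Y^{r+1}=\emptyset$, and suppose that stage $j+1$ is complete. By Lemma 2.3 with $d=1$, we may assume that the paths $H_{j+1}(y,\cdot)$ are equicontinuous. Lemma 2.2 then gives $H_{j+1}(y,t)=\Psi(\beta(y),t)$ with $\beta:Y^{j+1}\to Q'$. After appending the rescaled coordinates of $y$, we may assume that $\beta$ is injective. Put

$$Y^j:=\{(p_{j+1}(y),\beta(y)):y\in Y^{j+1}\}\ \cup\ (C_j\times Q').$$

Since $p_{j+1}$ is proper, $Y^j$ is closed in $U_j\times Q'$. Its projection $p_j$ onto $U_j$ is therefore proper. Each fiber is a cube or a homeomorphic copy of a fiber of $p_{j+1}$.

Let $A$ be the closure in $Y^j$ of the first set in the union. For $(z,q)\in A$, the path $\Psi(q,\cdot)$ satisfies (2.5), by continuity. Over $C_j$, write $(\Gamma^+,\Gamma^-)$ as $C_j\times(M^+,M^-)$. By homotopy extension with target $M^+$, the paths given on $A\cap(C_j\times Q')$ extend to a continuous family, indexed by $(z,q)\in C_j\times Q'$, of paths in $\Gamma^+_z$ starting at $g(z)$.

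Follow each of these paths by a fixed strong deformation retraction of $M^+$ onto $M^-$. On $A$, follow $\Psi(q,\cdot)$ by a constant path. The two definitions agree on $A\cap(C_j\times Q')$, where the endpoints already lie in $\Gamma^-$. As $A$ and $C_j\times Q'$ are closed in $Y^j$, they define the required map $H_j$.

The set $Y:=Y^1$ is compact. By (T6), $p:=\kappa\circ p_1$ has contractible fibers, and $h:=H_1(\cdot,1)$ satisfies $\operatorname{pr}\circ h=p$.

*Step 3: making $h$ surjective.* Assume that the values of $G$ are connected, and let $s$ be a section of $p$. In a connected simplicial complex, two points can be joined by moving to a vertex, following an edge path, and moving to the second point. The edge path can be fixed once the open simplices containing the two points are known. By (T1) and (T2), we can therefore partition $\Gamma$ into finitely many sets $B$, each carrying a continuous family of paths, where the path indexed by $e\in B$ runs in $\Gamma_{\operatorname{pr}e}$ from $h(s(\operatorname{pr}e))$ to $e$.

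By Lemmas 2.3 and 2.2, we may write these paths as $\Psi(\beta(e),\cdot)$. Let $Z\subseteq Y\times Q'$ be the closure of $\{(s(\operatorname{pr}e),\beta(e)):e\in B\}$. For every $(y,q)\in Z$, the path $\Psi(q,\cdot)$ starts at $h(y)$ and stays in $\Gamma_{p(y)}$. Define

$$Y':=\{(y,0,0):y\in Y\}\cup\{(y,tq,t):(y,q)\in Z,\ t\in[0,1]\}.$$

Extend $p$ through the first component, and extend $h$ by $h(y,tq,t):=\Psi(q,t)$. This extension is well defined. It is continuous because $Y'$ is a quotient of the compact space $Y\sqcup(Z\times[0,1])$. Shrinking $t$ deforms $Y'_x$ onto $Y_x$, so the fibers remain contractible. Moreover, $h(Y')\supseteq B$. Repeating this for each $B$ makes $h$ surjective. $\square$

*Proof of Theorem 2.1.* Propositions 2.6 and 2.4 give (a)$\Rightarrow$(c), and (c)$\Rightarrow$(b) is clear. Under (b), the values of $G$ are connected. By Cellina's theorem [5], a map on a compact metric space with compact graph and nonempty convex values is approximable. If $g_k$ approximates $D$, then $\Phi(\cdot,g_k(\cdot))$ approximates $G$, since $\Phi$ is uniformly continuous near $\operatorname{gph}D$. $\square$

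## 3. Optimistic bilevel optimization

In this section, $F$ denotes an arbitrary continuous function on $X\times\mathbb R^m$, and we make the following assumption.

**(H)** The set $X$ is nonempty, compact and semialgebraic, and has no isolated points. The map $K$ has nonempty values and a compact semialgebraic graph, on which $f$ is continuous and semialgebraic. On a neighborhood of $\operatorname{gph}K$ in $X\times\mathbb R^m$, there is a continuous map $R$ with $R(x,y)\in K(x)$, and with $R(x,y)=y$ whenever $y\in K(x)$.

The last requirement holds if $K$ is constant, by (T1). It holds if $K$ is continuous with convex values, by projection. It also holds for $C^1$ constraints $g_i(x,y)\le0$ that satisfy the Mangasarian–Fromovitz condition in $y$ at all feasible points. In that case one takes $R(x,y)=y+c\max_i(g_i(x,y))_+\,d(x,y)$, where $d$ is a continuous field of Mangasarian–Fromovitz directions and $c$ is large.

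Under (H), $K$ is continuous. The lower-level optimal value $\varphi$ is therefore continuous, and $\operatorname{gph}S$ is compact and semialgebraic. Convergence of compact sets below is in the Hausdorff metric.

### 3.1. Relationships with the well-posed model

We first translate regularization into approximation. Part (b) of the next lemma is essentially the two-sided form of Cellina's theorem, cf. [1].

**Lemma 3.1.** *Assume* (H).

(a) *The reactions $y_k$ of any regularization are continuous and satisfy* (2.1) *with $G=S$. Conversely, if $g_k$ satisfies* (2.1) *with $G=S$, then some regularization has $y_k-g_k\to0$ uniformly.*

(b) *If $G\subseteq S$ has a convex model, then some regularization has $\operatorname{gph}y_k\to\operatorname{gph}G$.*

*Proof.* (a) Continuity follows from Berge's theorem. Property (2.1) follows from compactness and the inequality $f(x,y_k(x))\le\varphi(x)+2\|\pi_k\|_\infty$. Conversely, for large $k$, put $y_k(x):=R(x,g_k(x))$ and

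$$\pi_k(x,y):=\big(f(x,y_k(x))-f(x,y)\big)_++\tfrac1k\|y-y_k(x)\|^2.$$

Then $y_k-g_k\to0$ and $f(\cdot,y_k(\cdot))\to\varphi$ uniformly, so $\pi_k\to0$ uniformly. The only minimizer of $f(x,\cdot)+\pi_k(x,\cdot)$ is $y_k(x)$.

(b) By (a) and the uniform continuity of $\Phi$ near $\operatorname{gph}D$, it suffices to approximate $\operatorname{gph}D$ by graphs of continuous maps. Let $\{(x_i,q_i)\}$ be a finite $\varepsilon$-net of $\operatorname{gph}D$, and let $\mathbb B$ be the closed unit ball. Choose $\delta\in(0,\varepsilon)$ such that $D(x)\subseteq D(x_i)+\varepsilon\mathbb B$ whenever $\|x-x_i\|\le2\delta$. By Cellina's theorem, there is a continuous map $g$ whose graph lies within $\delta$ of $\operatorname{gph}D$. Then $g(x)\in D(x_i)+2\varepsilon\mathbb B$ whenever $\|x-x_i\|\le\delta$.

Since $X$ has no isolated points, there are continuous functions $\chi_i:X\to[0,1]$ with disjoint supports, such that $\chi_i$ attains the value $1$ and is supported within $\delta$ of $x_i$. By the convexity of $D(x_i)$, the graph of $g+\sum_i\chi_i(q_i-g)$ is within Hausdorff distance $3\varepsilon$ of $\operatorname{gph}D$. $\square$

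We shall twice use the following consequence of (a).

$(*)$ Let $S(x_0)$ be covered by finitely many open sets $O_i$ with disjoint closures. Then $x_0$ has a compact connected neighborhood $W$ in $X$ with $S(W)\subseteq\bigcup_iO_i$. For any regularization and all large $k$, the connected set $y_k(W)$ lies in a single $O_i$.

Recall that $\varphi_k$ *epi-converges* to $\varphi_o$ if, for every $x\in X$, we have $\liminf\varphi_k(x_k)\ge\varphi_o(x)$ for all sequences $x_k\to x$, and $\varphi_k(x_k)\to\varphi_o(x)$ for at least one. In that case the optimal values converge, cluster points of global minimizers solve $(\mathrm P_o)$, and every strict local solution of $(\mathrm P_o)$ is a limit of local minimizers of $\varphi_k$; see [16, Chapter 7].

**Theorem 3.2.** *Under* (H), *the following are equivalent:*

(a) *For every $F$, there is a regularization for which $\varphi_k$ epi-converges to $\varphi_o$.*

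(b) *There is a regularization for which $\min_X\varphi_k\to\min_X\varphi_o$ for every $F$.*

(c) *There is a regularization with $\operatorname{gph}y_k\to\operatorname{gph}S$.*

(d) *The sets $S(x)$ are connected, and at least one regularization exists.*

(e) *$S$ has a convex model.*

(f) *$S$ has a least-squares model.*

*Proof.* Theorem 2.1 and Lemma 3.1 give (d)$\Leftrightarrow$(e)$\Leftrightarrow$(f)$\Rightarrow$(c). Under (c), we have $\operatorname{gph}\varphi_k\to\operatorname{gph}\mathcal F$ for every $F$, which gives (a) and (b). If (b) holds, take for $F$ the distance to a point of $\operatorname{gph}S$. This shows that every such point is a limit of points of $\operatorname{gph}y_k$, and (c) follows from Lemma 3.1(a).

It remains to show that (a) forces connected values. Suppose that $S(x_0)$ is covered by open sets $O_0,O_1$ with disjoint closures, both of which meet it. Take $W$ from $(*)$, and let $\psi:\mathbb R^m\to[0,1]$ be continuous with $\psi=i$ on $O_i$.

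Apply (a) to $F(x,y)=\psi(y)$. Since $\varphi_o(x_0)=0$, we get $y_k(W)\subseteq O_0$ for all large $k$. Hence $\psi$ has a zero in $S(x)$ for every $x\in W$.

Now choose $x_1\ne x_0$ in the interior of $W$, and a continuous function $\chi$ with $\chi(x_0)=1$ and $\chi(x_1)=0$. For $F(x,y)=|\psi(y)-\chi(x)|$, we have $\varphi_o(x_0)=\varphi_o(x_1)=0$. Apply (a) to this $F$. Epi-convergence at $x_0$ forces $y_k(W)\subseteq O_1$ for all large $k$, whereas epi-convergence at $x_1$ forces $y_k(W)\subseteq O_0$. This is a contradiction. $\square$

The next result describes what regularization achieves when these conditions fail.

**Theorem 3.3.** *Under* (H), *there are finitely many maps $S_1,\dots,S_r\subseteq S$, each with a least-squares model, such that:*

(a) *Every regularization has a subsequence along which $\operatorname{gph}y_k$ converges to a subset of some $\operatorname{gph}S_i$.*

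(b) *Every $\operatorname{gph}S_i$ is the limit of $\operatorname{gph}y_k$ for some regularization.*

*Thus $r=0$ exactly when no regularization exists. If $r\ge1$, then for every $F$,*

$$\min_{\text{regularizations}}\ \liminf_{k\to\infty}\ \min_X\varphi_k=\min_{1\le i\le r}\ \min_{\operatorname{gph}S_i}F. \tag{3.1}$$

*Proof.* Partition $X$ into finitely many connected semialgebraic sets $C$ over which $\Gamma:=\operatorname{gph}S$ is trivial. Choosing one connected component of $\Gamma_C$ for each $C$ defines a semialgebraic map whose value at $x$ is a component of $S(x)$. There are finitely many such maps. Let $S_1,\dots,S_r$ be those that are approximable and have a closed graph. They have least-squares models by Theorem 2.1, and (b) follows from Lemma 3.1(b).

For (a), pass to a subsequence along which $\operatorname{gph}y_k$ converges. The limit is the graph of a map $\Lambda\subseteq S$ with nonempty values. Fix $x_0$, and apply $(*)$ with one set $O_i$ around each component of $S(x_0)$. Along a further subsequence, which has the same limit, $y_k(W)$ lies in a fixed $O_i$. Hence $\Lambda(x)\subseteq O_i$ for all $x$ near $x_0$.

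In particular, $\Lambda(x_0)$ lies in one component $S'(x_0)$ of $S(x_0)$. This defines a map $S'$ on $X$. It satisfies $S'(x)\subseteq O_i$ for $x$ near $x_0$, so its graph is closed. For each $C$, the sets of points $x$ at which $S'$ selects a given component of $\Gamma_C$ form a finite partition of $C$ into relatively closed sets. Since $C$ is connected, only one component is selected. Finally, $S'$ is approximable because $\Lambda\subseteq S'$. So $S'$ is one of the maps $S_i$.

Formula (3.1) follows from (a) and (b), since a subsequence of a regularization is a regularization. $\square$

### 3.2. Sufficient conditions

The next corollary gives classes of nonconvex followers to which Theorem 3.2 applies.

**Corollary 3.4.** *Assume* (H). *If $\dim X=1$, then the conditions of Theorem 3.2 hold if and only if all sets $S(x)$ are connected. In any dimension, they hold in each of the following cases:*

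(a) *Every $S(x)$ is contractible.*

(b) *For every $x$, the set $K(x)$ is convex, $f(x,\cdot)$ is $C^1$ near $K(x)$, and every stationary point of the lower-level problem is a global minimizer.*

*Proof.* Let $\dim X=1$, and let the values of $S$ be connected, hence path-connected. Triangulate $X$ so that $S$ has a continuous semialgebraic selection on each open edge. At each endpoint $v$, this selection has a limit in $S(v)$. Join the limit to a fixed point of $S(v)$ by a path in $S(v)$, and traverse these paths over shorter and shorter end segments of the edges. This shows that $S$ is approximable, so Theorem 2.1 applies.

Case (a) is Proposition 2.4 with $Y=\operatorname{gph}S$.

For (b), fix $x$ and put $d(y):=\operatorname{proj}_{K(x)}(y-\nabla_yf(x,y))-y$. Then $\langle\nabla_yf,d\rangle\le-\|d\|^2$, and $d$ vanishes exactly on $S(x)$. Choose $\delta>0$ such that $E_\delta:=\{y\in K(x):f(x,y)\le\varphi(x)+\delta\}$ retracts onto $S(x)$. For small $t>0$, the self-map $y\mapsto y+td(y)$ of $K(x)$ sends $E_{\delta/2}$ into $E_\delta$, and lowers $f$ by at least a fixed positive amount outside $E_{\delta/2}$. A high iterate therefore maps $K(x)$ into $E_\delta$ and fixes $S(x)$. So $S(x)$ is a retract of a convex set, and (a) applies. $\square$

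## 4. Multiobjective bilevel optimization

Now let $F$ take values in $\mathbb R^{l_1}$ and $f$ in $\mathbb R^{l_2}$. Denote by $S_{wef}(x)$ the set of weakly efficient points of the lower-level problem. In [21, Section 3], this map is studied through scalarization, with the weights as additional parameters. The next theorem shows that a single scalar follower, with parameter $x$ alone, can replace the whole family.

**Theorem 4.1.** *Assume* (H) *with $f$ vector-valued. Let the sets $K(x)$ and the components of $f(x,\cdot)$ be convex. Then $S_{wef}$ has a least-squares model. Hence, for every continuous $F$ with values in $\mathbb R^{l_1}$, the map $F(x,S_{wef}(x))$ is the set-valued objective of a program with the scalar follower* (1.3).

*Proof.* Let $\Delta$ be the unit simplex in $\mathbb R^{l_2}$, and put

$$Y:=\{(x,w,y):\ x\in X,\ w\in\Delta,\ y\text{ minimizes }\langle w,f(x,\cdot)\rangle\text{ over }K(x)\}.$$

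This set is compact and semialgebraic. The projections $Y\to X\times\Delta\to X$ have nonempty convex fibers, so their composition has contractible fibers by (T6). By the scalarization theorem for convex problems [11], the projection of $Y_x$ to the variable $y$ is $S_{wef}(x)$. Proposition 2.4 completes the proof. $\square$

Theorem 2.1 can also be applied to $\mathcal F$ itself. It shows that a map $X\rightrightarrows\mathbb R^{l_1}$ with nonempty values and compact semialgebraic graph is the objective map of some program with continuous $F$ and a convex follower satisfying (H) exactly when it is approximable and connected-valued. For $l_1=1$, this only says that its values are intervals, as in [21, Theorem 2.1]. For $l_1\ge2$, example (b) of the introduction shows that approximability is a further restriction.

## 5. Examples

**Example 5.1** (a gap that no regularization closes). Let $X=[-1,1]$, $K=[0,1]$ and $f(x,y)=y^2((y-1)^2+x^2)$. Then $S(x)=\{0\}$ for $x\ne0$, and $S(0)=\{0,1\}$. In Theorem 3.3, we have $r=1$ and $S_1\equiv\{0\}$. For $F(x,y)=x^2-y$, the optimal value of $(\mathrm P_o)$ is $-1$, whereas the optimal values of every regularization tend to $0$. $\square$

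**Example 5.2** (undecidability with two upper-level variables). By the Novikov–Boone theorem [17], there is a connected two-dimensional simplicial complex $K\subseteq\mathbb R^5$, finite and with rational vertices, for which no algorithm decides whether a given edge loop is null-homotopic. Let $X=[-1,1]^2$. Parametrize an edge loop by a rational piecewise linear map $\gamma:\partial X\to K$, and let $\hat\gamma$ be its positively homogeneous extension. Put

$$f(x,y):=\big\|\,\|x\|_\infty\,y-\hat\gamma(x)\big\|^2.$$

Then (H) holds, $S(0)=K$, and $S(x)=\{\gamma(x/\|x\|_\infty)\}$ for $x\ne0$. All values are connected.

If a regularization exists, then $y_k:X\to K$ converges uniformly to $\gamma$ on $\partial X$. Since $K$ is a neighborhood retract, $\gamma$ is null-homotopic. Conversely, suppose that $\gamma$ extends continuously to $H:X\to K$. Put $g_k(x):=H(kx)$ for $\|x\|_\infty\le1/k$, and $g_k(x):=\gamma(x/\|x\|_\infty)$ elsewhere. These maps approximate $S$.

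The conditions of Theorem 3.2 thus hold exactly when $\gamma$ is null-homotopic. They are therefore undecidable, even for piecewise polynomial data with $n=2$ and $m=5$. $\square$

**Example 5.3** (smooth data do not suffice). Let $X=[0,1]$, let $K$ be the unit circle, and put $u(t):=(\cos t,\sin t)$. Consider the $C^\infty$ function

$$f(x,y):=-e^{-1/x}\langle u(1/x),y\rangle\quad(x>0),\qquad f(0,y):=0.$$

Then $S(x)=\{u(1/x)\}$ for $x>0$, and $S(0)=K$. The graphs of $y_k(x):=u(1/\max\{x,1/k\})$ converge to $\operatorname{gph}S$. The construction in Lemma 3.1(a) shows that conditions (a)–(d) of Theorem 3.2 hold.

Suppose that $S$ had a convex model. For small $\delta>0$, the part of $\operatorname{gph}D$ over $[0,\delta]$ would lie in a compact convex set on which $\Phi\ne0$. On this set, $\Phi$ has a bounded continuous argument $\vartheta$. The part of $\operatorname{gph}D$ over $(0,\delta]$ is connected, and on it $\vartheta-1/x$ is continuous with values in $2\pi\mathbb Z$. So $\vartheta-1/x$ is constant there, which contradicts the boundedness of $\vartheta$. $\square$

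## 6. Discussion

For followers satisfying (H), the results locate the boundary between the implicit function model $(\mathrm P_i)$ and the set-valued model $(\mathrm P_s)$. If $S$ has a convex model, then one sequence of well-posed programs approximates $\operatorname{gph}\mathcal F$ for all leaders. If it does not, then for some leader no regularization epi-converges to $(\mathrm P_o)$. In that case the argument of [21] for treating ill-posed problems directly applies to every uniformly small continuous perturbation of the lower-level objective.

The results have three limitations. First, the perturbations $\pi_k$ that we construct need not have the form $\alpha_k\pi$ with a fixed $\pi$, although the necessity statements do cover that form. Second, a convex model represents the solution map, and says nothing about the shape of $f$ away from its minimizers. Third, Theorem 2.1 is an existence result. There is no computable bound on the size of a least-squares model, since such a bound and the Tarski–Seidenberg theorem would decide the problem in Example 5.2.

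The map $\Phi$ that we obtain is continuous and semialgebraic, hence Hölder continuous on compact sets. We do not know whether it can always be chosen continuously differentiable. If it can, then for smooth $F$ the coderivative conditions of [21] could be applied to the model (1.3), under their usual qualification condition.
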